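# Online Regularization by Denoising with an Optimal Number of Denoiser Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Online regularization by denoising (On-RED) reconstructs an image from minibatch gradients of a convex data-fidelity term and calls to a nonexpansive denoiser. We determine how many denoiser calls are needed to reach residual $\varepsilon$ in this setting. The answer is $\Theta(\sqrt{\tau R/\varepsilon}+\sqrt{\delta}\,\tau R/\varepsilon)$, where $\tau$ is the regularization strength, $R$ is the initial distance to a solution, and $\delta\in[0,1]$ bounds the antisymmetric part of the denoiser's Jacobian. Every nonexpansive denoiser is covered, and the lower bound holds for all randomized algorithms. Our algorithm attains this count while drawing $O(\sqrt{LR/\varepsilon})+\widetilde O(\nu^2/\varepsilon^2)$ component gradients, for smoothness $L$ and variance $\nu^2$. This second count is optimal up to logarithms in its noise term.

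## 1. Introduction

Many imaging systems estimate an image $x\in\mathbb R^n$ from a large collection of measurements. Agreement with the data is then measured by an average
$$g(x)=\frac1I\sum_{i=1}^I g_i(x).$$
*Regularization by denoising (RED)* [2] supplies a prior through a denoiser $\mathsf D:\mathbb R^n\to\mathbb R^n$ and seeks a zero of
$$\mathsf G(x)=\nabla g(x)+\tau(x-\mathsf D(x)),\qquad \tau>0. \tag{1}$$

Wu, Sun, Liu and Kamilov [1] introduced On-RED, the iteration $x^k=x^{k-1}-\gamma\widehat{\mathsf G}(x^{k-1})$, in which $\widehat{\mathsf G}$ uses a minibatch of $B$ component gradients. They assume convex $L$-smooth components, variance at most $\nu^2/B$, a nonexpansive denoiser, and iterates that stay within $R_0$ of every zero. For $\gamma=1/(L+2\tau)$, their main theorem gives
$$\mathbb E\Big[\frac1t\sum_{k=1}^t\|\mathsf G(x^{k-1})\|^2\Big]\le \frac{(L+2\tau)^2R_0^2}{t}+\frac{2(L+2\tau)\nu R_0}{\sqrt B}+\frac{\nu^2}{B}. \tag{2}$$

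Later methods for stochastic monotone equations improve on (2), but they treat $\mathsf G$ as a generic monotone operator. This ignores two features of RED. First, the denoiser and the data can be accessed separately, at different costs. Second, $\mathsf G$ fails to be a gradient only because the Jacobian of $\mathsf D$ is not symmetric. We show that the amount of asymmetry determines the number of denoiser calls.

Our contributions are the following.

- We give an algorithm, Slide-RED, that needs no bound on its iterates. With at most $t$ denoiser calls, $t$ minibatches and $Bt$ component gradients in total, its output satisfies
$$\mathbb E\|\mathsf G(\hat x)\|^2=O\Big(\frac{(L+\tau)^2R^2}{t^4}+\frac{\delta\tau^2R^2}{t^2}+\frac{\nu^2\log^4t}{Bt}\Big). \tag{3}$$
Here $\delta$ bounds the asymmetry of the denoiser, and $\delta=1$ is always valid.

- We prove that the number of denoiser calls is optimal up to a universal constant for every $\delta\in[0,1]$. We also prove that, when $L\gg\tau$, no method that sees only $\widehat{\mathsf G}$ can attain it.

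## 2. Background

This section defines the asymmetry of a denoiser and reviews the closest results.

### 2.1 RED and Jacobian Symmetry

A Lipschitz map $\mathsf Q$ has a Jacobian $J_{\mathsf Q}$ almost everywhere. Using the spectral norm, define
$$\operatorname{asym}(\mathsf Q)=\operatorname*{ess\,sup}_x\ \tfrac12\|J_{\mathsf Q}(x)-J_{\mathsf Q}(x)^{\mathsf T}\|.$$
The explicit regularizer of Romano *et al.* [2] requires $\operatorname{asym}(\mathsf D)=0$. Reehorst and Schniter [3] showed that common denoisers violate this condition, and that no regularizer exists when it fails. The analyses in [1, 3] therefore rely on nonexpansiveness alone, and gain nothing from approximate symmetry.

### 2.2 Stochastic Monotone Equations

On-RED is a stochastic Krasnosel'skii–Mann iteration. Under bounded variance, such iterations achieve a last-iterate squared residual of $O(\log^2t/\sqrt t)$ [4]. Faster methods reach residual $\varepsilon$ with
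$$\widetilde O\big((L+\tau)R/\varepsilon+\nu^2/\varepsilon^2\big) \tag{4}$$
evaluations of $\widehat{\mathsf G}$. This is due to Chen and Luo [5], with recent extensions and simplifications in [6, 7, 8]. The noise term carries a cubed logarithm in [5, 6, 7], and one logarithm is necessary for general stochastic gradient oracles [9].

Other sample bounds are available if a sample can be evaluated at several points [7], or if full passes over the data are allowed [10]. We use neither. For a generic nonexpansive map, Park and Ryu [11] determined the exact deterministic complexity, which has order $R/\varepsilon$.

### 2.3 Sliding and Structured Operators

Sliding methods query the terms of a sum at different frequencies. Lan and Ouyang [12] developed them for the gap function of a variational inequality with a gradient component, and Nguyen and Gasnikov [13] give a recursive version. Lee, Ryu and Yun [14] accelerate the sum of a gradient and a monotone operator when each has its own oracle. These methods do not exploit the symmetry of a black-box denoiser, because no such decomposition of $\mathsf D$ is available.

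Two works are closest to our dependence on $\delta$. Azizian *et al.* [15] relate acceleration to the shape of the Jacobian spectrum, for linear problems and locally for nonlinear ones. Wang and Li [16] use nested proximal steps on weakly coupled minimax problems. Their bound contains, up to logarithms, the geometric mean of the smoothness and coupling constants. Our upper bound is global, needs no minimax structure, and has no logarithm in the denoiser count.

## 3. Sliding Regularization by Denoising

Slide-RED consists of three routines that call one another. All of them act on operators of the form
$$\mathsf F(x)=\mathsf P(x)+\mathsf H(x)+\mu x-b,$$
where $\mu\ge0$ and $b$ are known. The term $\mathsf P$ is the gradient of a convex function, and a fresh minibatch of $B$ *samples* estimates it without bias and with variance at most $\nu^2/B$. The term $\mathsf H$ is monotone, and one *call* evaluates it exactly. For RED, $\mathsf P=\nabla g$ and $\mathsf H=\tau(\mathsf I-\mathsf D)$.

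A *task* consists of such an operator with a zero $x^*$, a starting point $x$, a scale $\lambda>0$ and a tolerance $\omega>0$. It has *type* $(\ell,m,\alpha)$, where $\alpha\le m$, if
$$\operatorname{Lip}(\mathsf P)\le\ell\lambda,\qquad \operatorname{Lip}(\mathsf H)\le m\lambda,\qquad \operatorname{asym}(\mathsf H)\le\alpha\lambda .$$
A *residual task* asks for $\hat x$ with
$$\mathbb E\|\mathsf F(\hat x)\|^2\le\lambda^2\|x-x^*\|^2+\omega^2. \tag{5}$$
A *contraction task* has $\mu\ge\lambda$ and asks for
$$\mathbb E\|\hat x-x^*\|^2\le\tfrac14\|x-x^*\|^2+\omega^2/\lambda^2. \tag{6}$$
We write $v=\nu^2/\omega^2$. A term that has been replaced by a constant is called *frozen*. It is absorbed into $b$, stays frozen in all subtasks, and costs nothing to evaluate.

Given a horizon $T$ and an integer $K\ge1$, we use the weights
$$\eta_k=\frac{2Tk}{K(K+1)},\qquad A_k=\sum_{i=1}^k\eta_i,\qquad \theta_k=\frac{\eta_k}{A_k}=\frac2{k+1}.$$
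They satisfy $A_0=\eta_0=0$, $A_K=T$, and
$$\eta_k\le\frac{2T}K,\quad \sum_k\eta_k^2\le\frac{2T^2}K,\quad \theta_k\eta_k\le\frac{4T}{K^2},\quad A_{k-1}\theta_k\le\eta_{k-1}. \tag{7}$$

The first routine solves nearly symmetric contraction tasks. It runs one accelerated recursion, in the style of [17], for each term. The two recursions have separate time grids and share one trajectory $z(s)$.

> **Algorithm 1 (two grids).** Set $T=8/\lambda$. For each $\mathsf Q\in\{\mathsf P,\mathsf H\}$, let $L_{\mathsf Q}$ be its Lipschitz bound ($\ell\lambda$ or $m\lambda$). Give $\mathsf Q$ its own weights, with $K_{\mathsf Q}=1+\lfloor4\sqrt{L_{\mathsf Q}T}\rfloor$, and its own sequences, with $p_0=w_0=x$.
>
> 1. At time $A_{k-1}$, set $y_k=(1-\theta_k)w_{k-1}+\theta_kp_{k-1}$ and obtain $q_k=\mathsf Q(y_k)+\xi_k$. For $\mathsf H$, $\xi_k=0$. For $\mathsf P$, use $1+\lfloor64v/K_{\mathsf P}\rfloor$ samples.
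> 2. For $s\in[A_{k-1},A_k)$, put $f_{\mathsf Q}(s)=q_k+(z(s)-p_{k-1})/\eta_k$.
> 3. At time $A_k$, let $p_k$ be the mean of $z$ over that interval, and set $w_k=(1-\theta_k)w_{k-1}+\theta_kp_k$.
>
> At each time, $z(s)$ solves $f_{\mathsf P}(s)+f_{\mathsf H}(s)+\mu z(s)=b$. Return $\hat x=\frac1T\int_0^Tz(s)\,ds$.

The equation for $z(s)$ is linear with a positive scalar coefficient. Thus $z$ is explicit and piecewise constant, with at most $K_{\mathsf P}+K_{\mathsf H}$ pieces.

The second routine reduces a contraction task to $K$ easier residual tasks. It combines the extragradient correction of Solodov and Svaiter [18] with a rescaled argument in $\mathsf P$, as in contracting proximal methods [19] and sliding.

> **Algorithm 2 (splitting, with parameter $K$).** Set $T=2/\lambda$, $\tilde\omega^2=K\omega^2/6$ and $p_0=w_0=x$. For $k=1,\dots,K$:
>
> 1. Define $\mathsf E_k(z)=\mathsf P((1-\theta_k)w_{k-1}+\theta_kz)+\mathsf H(z)+\mu z-b$ and $\mathsf F_k(z)=\mathsf E_k(z)+(z-p_{k-1})/\eta_k$.
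> 2. Obtain $z_k$ by solving the residual task for $\mathsf F_k$ from $p_{k-1}$, with scale $1/(2\eta_k)$ and tolerance $\tilde\omega$.
> 3. With one call and $1+\lfloor6v/K\rfloor$ fresh samples, form an estimate $\mathsf E_k(z_k)+\xi_k$.
> 4. Set $p_k=p_{k-1}-\eta_k(\mathsf E_k(z_k)+\xi_k)$ and $w_k=(1-\theta_k)w_{k-1}+\theta_kz_k$.
>
> Return $w_K$.

By (7), the tasks in step 2 have type
$$(16\ell/K^2,\ 8m/K,\ 8\alpha/K). \tag{8}$$
This divides both $\sqrt\ell$ and $\sqrt{m\alpha}$ by a quantity of order $K$. Their totals over the $K$ subtasks therefore keep their order, while the asymmetry of each subtask becomes small.

The third routine reduces a residual task to contraction tasks. Its doubling schedule follows recursive regularization [20, 5, 6]. We recenter at each stage and freeze each term once the regularization dominates it.

> **Algorithm 3 (refinement).** Set $\kappa=600$, $\bar\omega=\omega/\kappa$, $\lambda_j=2^j\lambda/\kappa$ and $(\ell_j,m_j,\alpha_j)=2^{-j}\kappa(\ell,m,\alpha)$. Start from $x_0=x$ and $\mathsf F_{-1}=\mathsf F$. For $j=0,1,\dots$:
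>
> 1. If $\mathsf H$ is unfrozen and $m_j\le1$, freeze it at $\mathsf H(x_j)$. If $\mathsf P$ is unfrozen and $\ell_j\le1$, freeze it at an estimate of $\mathsf P(x_j)$ from $1+\lfloor\kappa^2v\rfloor$ samples. Call the resulting operator $\mathsf F_j$.
> 2. Let $u_j$ denote the zero of $\mathsf F_j+\lambda_j(\cdot-x_j)$. If both terms are frozen, compute $u_j$ explicitly and return it.
> 3. Otherwise, starting from $x_j$, solve $j+1$ successive contraction tasks for this operator. Use scale $\lambda_j$, type $(\ell_j,m_j,\alpha_j)$, and squared tolerances $2^{j-i-1}\omega_j^2$ for $i=0,\dots,j$. Call the result $x_{j+1}$.

Slide-RED solves every residual task by Algorithm 3. It solves a contraction task by the first applicable rule below.

- **(a)** If $\alpha\le1/16$, use Algorithm 1.
- **(b)** If $\alpha\le\sqrt\ell$ or $\mathsf P$ is frozen, use Algorithm 2 with $K=\lceil128\kappa\alpha\rceil$.
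- **(c)** Otherwise, use Algorithm 2 with $K=1+\lfloor4\sqrt{\kappa\ell}\rfloor$.

It remains to specify $\omega_j$. Let $c_j=\log(2+\ell_j/\alpha_j^2)$ if stage $j$ uses rule (b), and $c_j=1$ otherwise. Let $\bar c$ be the sum of $c_j$ over the stages at which $\mathsf P$ remains unfrozen. Set $\omega_j^2=\bar\omega^2c_j/\bar c$ at those stages and $\omega_j^2=2^{-j}\bar\omega^2$ at the others. Then $\sum_j\omega_j^2\le3\bar\omega^2$.

## 4. Complexity Analysis under Convexity

We state three assumptions, all implied by those of [1], and then the main results. The symbols $C$ and $O(\cdot)$ involve only universal constants.

**Assumption 1.** *The function $g$ is convex and $\nabla g$ is $L$-Lipschitz. At every point, the mean of $B$ independently sampled component gradients is unbiased and has variance at most $\nu^2/B$.*

The individual components need not be convex or have Lipschitz gradients.

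**Assumption 2.** *The operator $\mathsf G$ has a zero $x^*$ with $\|x^0-x^*\|\le R$.*

This replaces the bound on all iterates and all zeros in [1].

**Assumption 3.** *The denoiser $\mathsf D$ is nonexpansive, and $\operatorname{asym}(\mathsf D)\le\delta$ for some $\delta\in[0,1]$.*

Every nonexpansive denoiser satisfies this with $\delta=1$. A smaller value holds, for example, when $\mathsf D$ differs from some unknown gradient field by a $\delta$-Lipschitz map.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varepsilon>0$. Run Slide-RED on the residual task for $\mathsf G$ from $x^0$, with $\lambda=\varepsilon/(\sqrt2R)$, $\omega=\varepsilon/\sqrt2$ and type $(L,2\tau,\delta\tau)/\lambda$. Then $\mathbb E\|\mathsf G(\hat x)\|^2\le\varepsilon^2$. The numbers of denoiser calls and component gradients satisfy*
$$N_{\mathsf D}\le C\Big(1+\sqrt{\frac{\tau R}\varepsilon}+\sqrt\delta\,\frac{\tau R}\varepsilon\Big),\qquad N_g\le C\Big(1+\sqrt{\frac{LR}\varepsilon}+\Lambda^2\frac{\nu^2}{\varepsilon^2}\Big). \tag{9}$$
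*Here $\Lambda=\log(2+LR/\varepsilon)$ if $\delta\le\varepsilon/(\tau R)$, and otherwise*
$$\Lambda=\log(2+LR/\varepsilon)+\log^2\big(2+L/(\delta\tau)\big).$$
*The gradients are drawn in $O(1+\sqrt{LR/\varepsilon})$ minibatches. For $\delta=1$, a simpler variant attains (9) with $\Lambda=\log(2+LR/\varepsilon)$.*

*Proof.* See Section 6. ∎

In all cases $\Lambda=O(\log^2(2+LR/\varepsilon))$, so solving (9) for $\varepsilon$ gives (3) once $t$ exceeds a universal constant. Already for $\delta=1$, the theorem replaces the term $(L+\tau)R/\varepsilon$ of (4) by $\tau R/\varepsilon$ denoiser calls and $\sqrt{LR/\varepsilon}$ gradients. For $\delta\le\varepsilon/(\tau R)$, the denoiser count has the same order as if an explicit regularizer existed.

Apart from the variant for $\delta=1$, the proof uses only that $\mathsf H$ is monotone and Lipschitz. If $\operatorname{Lip}(\mathsf H)\le M$ and $\operatorname{asym}(\mathsf H)\le a\le M$, it gives
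$$O\big(1+\sqrt{MR/\varepsilon}+\sqrt{aM}\,R/\varepsilon\big) \tag{10}$$
calls. This covers expansive denoisers for which $\mathsf I-\mathsf D$ is monotone.

**Corollary 1.** *Without knowing $\delta$, one can achieve $\mathbb E\|\mathsf G(\hat x)\|^2\le\varepsilon^2$ with the bound on $N_{\mathsf D}$ in (9) holding in expectation. The bound on $N_g$ grows by at most a factor polylogarithmic in $2+(L+\tau)R/\varepsilon$.*

*Proof.* See Section 6. ∎

The next theorem shows that these counts are essentially the best possible. It places no restriction on where an algorithm may query.

**Theorem 2.** *Fix $L,\tau,R,\varepsilon>0$, $\nu\ge0$ and $\delta\in[0,1]$. Suppose a randomized algorithm achieves $\mathbb E\|\mathsf G(\hat x)\|^2\le\varepsilon^2$ on every instance satisfying Assumptions 1–3, for all $n$ and $I$.*

*(i) If it makes at most $N_{\mathsf D}$ denoiser calls, then*
$$N_{\mathsf D}+2\ge\frac1{14}\Big(\sqrt{\frac{\tau R}\varepsilon}+\sqrt\delta\,\frac{\tau R}\varepsilon\Big).$$

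*(ii) If it uses at most $N_g$ component gradients and $\varepsilon\le LR/2$, then*
$$N_g+2\ge\max\Big\{\frac12\sqrt{\frac{LR}\varepsilon},\ \frac{\nu^2}{6\varepsilon^2}\Big\}.$$

*(iii) If it accesses the instance only through at most $N$ evaluations of $\widehat{\mathsf G}$, then, with $\bar\tau=\tau+L/2$,*
$$N+2\ge\frac1{14}\Big(\sqrt{\frac{\bar\tau R}\varepsilon}+\sqrt{\delta\tau\bar\tau}\,\frac R\varepsilon\Big).$$

*Proof.* See Section 7. ∎

The hard instances have convex $L$-smooth components, as required in [1]. Part (iii) applies to On-RED and to the methods behind (4) when they are run on $\mathsf G$. For $\varepsilon\ll\tau R$, they need more denoiser calls than Slide-RED by a factor of order at least $\sqrt{1+L/\tau}$, even without noise. For $\nu=0$, part (iii) is tight by (10) with $\mathsf P=0$ and $\mathsf H=\mathsf G$.

## 5. Conclusion

We determined the number of denoiser calls needed by online RED with convex data-fidelity, for every level of Jacobian asymmetry. One algorithm attains this number together with a nearly optimal number of component gradients. We do not claim that the logarithmic factor in the noise term is sharp. The algorithm needs $L$, $\nu$ and $R$, its constants are large, and it has not been tested numerically. Nonconvex problems such as phase retrieval remain outside the analysis.

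## 6. Proof of Theorem 1

We first show that each routine solves its task, and then count the cost. All maps are Lipschitz and all noise has finite variance, so every iterate is square integrable. Guarantees for subtasks are applied conditionally on the past. We use the standard fact that a continuous $\lambda$-strongly monotone operator $\mathsf F$ on $\mathbb R^n$ has a unique zero $u$, and that $\lambda\|y-u\|\le\|\mathsf F(y)\|$ for all $y$.

The first proposition provides a substitute for the missing regularizer.

**Proposition 1.** *Let $\mathsf Q$ be Lipschitz with $\operatorname{asym}(\mathsf Q)\le a$. Define*
$$W(y,y')=\int_0^1\langle \mathsf Q(y+r(y'-y)),y'-y\rangle\,dr,\qquad \phi(y)=W(0,y).$$
*Then, for all $y,y'$ and every real $c$,*
$$|\phi(y')-\phi(y)-W(y,y')|\le a\|y\|\,\|y'-cy\|.$$

*Proof.* The left side is the absolute circulation of $\mathsf Q$ around the triangle with vertices $0,y,y'$. For smooth $\mathsf Q$, Green's theorem expresses it as
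$$\Big|\iint_{r,r'\ge0,\ r+r'\le1}\big\langle(J_{\mathsf Q}-J_{\mathsf Q}^{\mathsf T})(ry+r'y')\,y,\ y'\big\rangle\,dr\,dr'\Big|.$$
By antisymmetry, the last $y'$ may be replaced by $y'-cy$. The matrix has norm at most $2a$ and the domain has area $1/2$, which gives the bound. For general $\mathsf Q$, mollify. This preserves the asymmetry bound, and the mollified maps converge uniformly. ∎

**Proposition 2.** *If $\alpha\le1/16$, Algorithm 1 solves the contraction task with $O(1+\sqrt m)$ calls and $O(1+\sqrt\ell+v)$ samples.*

*Proof.* The counts follow from the definitions. Translate coordinates so that $x^*=0$, and put $Z=\int_0^T\|z(s)\|^2ds$.

Fix one term $\mathsf Q$, with $a=0$ for $\mathsf P$ and $a=\alpha\lambda$ for $\mathsf H$. Define $W$ and $\phi$ from $\mathsf Q-\mathsf Q(0)$. Monotonicity gives $\phi\ge0$. Write $h_k=\mathsf Q(y_k)-\mathsf Q(0)$ and $d_k=p_k-p_{k-1}$, so that $w_k-y_k=\theta_kd_k$. Then
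$$\begin{aligned}
\phi(w_k)&\le\phi(y_k)+\theta_k\langle h_k,d_k\rangle+\tfrac12L_{\mathsf Q}\theta_k^2\|d_k\|^2+a\theta_k\|w_k\|\|d_k\|,\\
\phi(y_k)&\le\phi(w_{k-1})+\langle h_k,y_k-w_{k-1}\rangle+a\theta_k\|w_{k-1}\|\|p_{k-1}\|,\\
\phi(y_k)&\le\langle h_k,y_k\rangle .
\end{aligned}$$
The first line uses the Lipschitz bound and Proposition 1 with $(y,y',c)=(w_k,y_k,1)$. The second uses monotonicity and Proposition 1 with $(w_{k-1},y_k,1-\theta_k)$. The third uses monotonicity.

Add these inequalities with weights $A_k$, $A_{k-1}$ and $\eta_k$. We have $A_ky_k-A_{k-1}w_{k-1}=\eta_kp_{k-1}$, and (7) gives $L_{\mathsf Q}\theta_k\eta_k\le1/4$ and $A_{k-1}\theta_k\le\eta_{k-1}$. Also,
$$a\eta_k\|w_k\|\|d_k\|\le\tfrac14\|d_k\|^2+a^2T\eta_k\|w_k\|^2.$$
Hence
$$A_k\phi(w_k)-A_{k-1}\phi(w_{k-1})\le\eta_k\langle h_k,p_k\rangle+\tfrac38\|d_k\|^2+e_k, \tag{11}$$
where $e_k=a^2T\eta_k\|w_k\|^2+a\eta_{k-1}\|w_{k-1}\|\|p_{k-1}\|$.

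We next bound $\sum_ke_k$. Jensen's inequality gives $\sum_k\eta_k\|p_k\|^2\le Z$. From $\eta_kp_k=A_kw_k-A_{k-1}w_{k-1}$ we get
$$2\eta_k\langle p_k,w_k\rangle\ge\eta_k\|w_k\|^2+A_k\|w_k\|^2-A_{k-1}\|w_{k-1}\|^2 .$$
Summing and applying Cauchy–Schwarz gives Hardy's inequality, $\sum_k\eta_k\|w_k\|^2\le4Z$. Therefore $\sum_ke_k\le(4a^2T+2a)Z$.

On the $k$th interval, Jensen's inequality also gives
$$\int_{A_{k-1}}^{A_k}\langle f_{\mathsf Q}-\mathsf Q(0),z\rangle\,ds\ge\eta_k\langle h_k+\xi_k,p_k\rangle+\tfrac12\big(\|p_k\|^2-\|p_{k-1}\|^2+\|d_k\|^2\big).$$
The point $p_{k-1}$ is determined before $\xi_k$ is drawn, so
$$\mathbb E\,\eta_k\langle\xi_k,p_k\rangle=\mathbb E\,\eta_k\langle\xi_k,d_k\rangle\ge-\tfrac18\mathbb E\|d_k\|^2-2\eta_k^2\,\mathbb E\|\xi_k\|^2.$$
Combine the last two displays with (11) and sum over $k$. The terms in $\|d_k\|^2$ cancel, and $\phi(w_K)\ge0$, so
$$\mathbb E\int_0^T\langle f_{\mathsf Q}-\mathsf Q(0),z\rangle\,ds\ge-\tfrac12\|x\|^2-(4a^2T+2a)\mathbb EZ-2\sum_k\eta_k^2\,\mathbb E\|\xi_k\|^2. \tag{12}$$

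Now add (12) for the two terms. Since $\mathsf P(0)+\mathsf H(0)=b$, the left sides sum to $-\mu\,\mathbb EZ\le-\lambda\,\mathbb EZ$. For $\mathsf H$ we have $4a^2T+2a\le\lambda/2$. For $\mathsf P$ we have $\mathbb E\|\xi_k\|^2\le K_{\mathsf P}\omega^2/64$, so by (7) the noise term is at most $4\omega^2/\lambda^2$. Thus
$$4\,\mathbb E\|\hat x\|^2\le\frac\lambda2\,\mathbb EZ\le\|x\|^2+\frac{4\omega^2}{\lambda^2},$$
which is (6). ∎

**Proposition 3.** *If its residual subtasks are solved, Algorithm 2 solves the contraction task.*

*Proof.* Let $z_k^*$ be the zero of $\mathsf F_k$. Put $X_k=\eta_k^2\,\mathbb E\|\mathsf F_k(z_k)\|^2$ and $Y_k=\mathbb E\|z_k-p_{k-1}\|^2$. Since $\|z_k-z_k^*\|\le\eta_k\|\mathsf F_k(z_k)\|$, guarantee (5) gives
$$X_k\le\tfrac14\mathbb E\|p_{k-1}-z_k^*\|^2+\eta_k^2\tilde\omega^2\le\tfrac12(X_k+Y_k)+\eta_k^2\tilde\omega^2 .$$
So $X_k-Y_k\le2\eta_k^2\tilde\omega^2$. The fresh noise $\xi_k$ is centered with variance at most $\tilde\omega^2$. Expanding the update of $p_k$ gives
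$$\mathbb E\|p_k-x^*\|^2\le\mathbb E\|p_{k-1}-x^*\|^2-2\eta_k\mathbb E\langle\mathsf E_k(z_k),z_k-x^*\rangle+X_k-Y_k+\eta_k^2\tilde\omega^2 .$$

Let $\psi\ge0$ be the convex function with $\nabla\psi=\mathsf P-\mathsf P(x^*)$ and $\psi(x^*)=0$. In $\mathsf E_k(z_k)$, the term $\mathsf P$ is evaluated at $w_k$. Moreover,
$$\eta_k(z_k-x^*)=\eta_k(w_k-x^*)+A_{k-1}(w_k-w_{k-1}).$$
Convexity of $\psi$, monotonicity of $\mathsf H$ and $\mathsf F(x^*)=0$ therefore give
$$\eta_k\langle\mathsf E_k(z_k),z_k-x^*\rangle\ge A_k\psi(w_k)-A_{k-1}\psi(w_{k-1})+\lambda\eta_k\|z_k-x^*\|^2 .$$
Sum over $k$, and use $w_K=T^{-1}\sum_k\eta_kz_k$ and (7):
$$2\lambda T\,\mathbb E\|w_K-x^*\|^2\le\|x-x^*\|^2+3\tilde\omega^2\sum_k\eta_k^2\le\|x-x^*\|^2+\frac{4\omega^2}{\lambda^2}.$$
Since $2\lambda T=4$, this is (6). ∎

**Proposition 4.** *If its contraction subtasks are solved, Algorithm 3 solves the residual task.*

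*Proof.* Let $\mathsf M$ be monotone, let $\gamma>0$, and suppose $\mathsf M(u)=\gamma(x-u)$. We claim that for every $y$,
$$\gamma^2\|x-u\|^2\le\|\mathsf M(y)\|^2+\gamma^2\|x-y\|^2. \tag{13}$$
Put $f=\gamma(x-u)$ and $e=\gamma(x-y)$. Monotonicity reads $\langle f-\mathsf M(y),f-e\rangle\le0$, so $f$ lies in the ball whose diameter joins $\mathsf M(y)$ and $e$. Thus $2\|f\|\le\|\mathsf M(y)+e\|+\|\mathsf M(y)-e\|$, and the parallelogram law gives (13).

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $u_j'$ be the zero of $\mathsf F_{j-1}+\lambda_j(\cdot-x_j)$, and define
$$r_j=\lambda_j\|x_j-u_j\|_{L^2}=\|\mathsf F_j(u_j)\|_{L^2},\qquad r_j'=\lambda_j\|x_j-u_j'\|_{L^2}.$$
Applying (6) to the $j+1$ tasks of stage $j$ gives
$$\lambda_j^2\,\mathbb E\|x_{j+1}-u_j\|^2\le4^{-j-1}r_j^2+\omega_j^2. \tag{14}$$
Inequality (13), first with $y=x^*$ and then with $y=u_j$, now yields
$$r_0'\le\lambda_0\|x-x^*\|,\qquad (r_{j+1}')^2\le(1+4^{-j})r_j^2+4\omega_j^2 .$$

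If nothing is frozen at stage $j$, then $r_j=r_j'$. Otherwise,
$$\|(\mathsf F_j-\mathsf F_{j-1})(y)\|\le2\lambda_j\|y-x_j\|+\|\xi\|,$$
where the sampling error satisfies $\|\xi\|_{L^2}\le\bar\omega$. Strong monotonicity gives $\lambda_j\|u_j-u_j'\|\le\|(\mathsf F_j-\mathsf F_{j-1})(u_j')\|$, and so $r_j\le3r_j'+\bar\omega$. This case occurs at most twice.

Consider the quantity $r_j^2+\bar\omega^2+4\sum_{i\ge j}\omega_i^2$. Before stage $0$, with $r_0'$ in place of $r_0$, it is at most $\lambda_0^2\|x-x^*\|^2+13\bar\omega^2$. Passing to the next stage multiplies it by at most $1+4^{-j}$, and a freezing step multiplies it by at most $12$. Since $\prod_j(1+4^{-j})<3$, it never exceeds $\Phi^2$, where
$$\Phi=75\big(\lambda_0^2\|x-x^*\|^2+\bar\omega^2\big)^{1/2}.$$

Let $S$ be the last stage and set $x_{S+1}=u_S=\hat x$. By (14), $\lambda_j\|x_{j+1}-x_j\|_{L^2}\le\frac32\Phi$ for $j<S$, and this also holds for $j=S$. Summing a geometric series gives $\lambda_j\|\hat x-x_j\|_{L^2}\le3\Phi$ for all $j\le S$. The operators $\mathsf F$ and $\mathsf F_S$ differ only in the two frozen terms, so
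$$\|\mathsf F(\hat x)\|_{L^2}\le r_S+3\Phi+3\Phi+\bar\omega\le8\Phi=\big(\lambda^2\|x-x^*\|^2+\omega^2\big)^{1/2}.$$
This is (5). ∎

We can now prove Theorem 1.

**Accuracy.** Under rule (b), the subtasks (8) have asymmetry parameter at most $1/(16\kappa)$, so all their contraction tasks use rule (a). Under rule (c), the subtasks have smoothness parameter at most $1/\kappa$. They freeze $\mathsf P$ at stage $0$, so their contraction tasks use rules (a) and (b). The recursion therefore has bounded depth, and Propositions 2–4 show that every task is solved.

The map $\mathsf H=\tau(\mathsf I-\mathsf D)$ is monotone and $2\tau$-Lipschitz, with asymmetry at most $\delta\tau$. Hence (5) applies and gives $\mathbb E\|\mathsf G(\hat x)\|^2\le\varepsilon^2$.

**Cost of Algorithm 3.** Say that a task *has factor $c$* if it is solved with
$$O(1+\sqrt m+\sqrt{m\alpha})\ \text{calls}\qquad\text{and}\qquad O(1+\sqrt\ell+c^2v)\ \text{samples}.$$
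We claim that if the tasks at stage $j$ have factor $c_j$, then the residual task has factor $1+\bar c$.

Apart from freezing, calls are made only while $m_j>1$. Their number is of order
$$1+\sum_j(j+1)\big(\sqrt{m_j}+\sqrt{m_j\alpha_j}\big)=O(1+\sqrt m+\sqrt{m\alpha}).$$
Apart from freezing, samples are drawn only while $\mathsf P$ is unfrozen, which requires $\ell_j>1$. The reciprocal squared tolerances of stage $j$ sum to at most $4/\omega_j^2$. Summing over those stages, the number of samples is of order
$$1+v+\sum_j\Big((j+1)\sqrt{\ell_j}+\frac{c_j^2\nu^2}{\omega_j^2}\Big)=O\big(1+\sqrt\ell+(1+\bar c)^2v\big).$$
This proves the claim.

**Cost of the three rules.** Rule (a) has factor $1$ by Proposition 2. If the subtasks (8) have factor $c\ge1$, then Algorithm 2 uses
$$O(K+\sqrt{Km}+\sqrt{m\alpha})\ \text{calls}\qquad\text{and}\qquad O(K+\sqrt\ell+c^2v)\ \text{samples}.$$
In both (b) and (c) we have $K=O(\alpha)$. Since $\alpha\le m$, the number of calls is $O(\sqrt{m\alpha})$. In both rules, either no samples are drawn or $K=O(1+\sqrt\ell)$. So the contraction task inherits the factor of its subtasks.

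Under rule (b), each subtask uses only rule (a) and has $O(\log(2+\ell/\alpha^2))$ stages with $\mathsf P$ unfrozen. Rule (b) therefore has factor $\log(2+\ell/\alpha^2)$. Under rule (c), the subtasks have $\bar c=0$, so rule (c) has factor $1$. These are the weights $c_j$ chosen in Section 3.

**Total cost.** The outermost task has $O(\log(2+\ell))$ stages with $\mathsf P$ unfrozen. Those using rule (b) satisfy $1/16<\alpha_j\le\sqrt{\ell_j}$.

- If $\delta\le\varepsilon/(\tau R)$, then $\alpha\le\sqrt2$. There are $O(1)$ such stages, each with $c_j=O(\log(2+\ell))$.
- Otherwise put $\rho=L/(\delta\tau)=\ell_j/\alpha_j$. Such stages have $1/16<\alpha_j\le\rho$. There are $O(\log(2+\rho))$ of them, each with $c_j\le\log(2+16\rho)$.

In both cases $1+\bar c=O(\Lambda)$, which proves (9). The number of minibatches does not depend on $\nu$, and each has size one when $\nu=0$. Their number is therefore $O(1+\sqrt{LR/\varepsilon})$.

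**The variant for $\delta=1$.** In Algorithm 1, give $\mathsf H$ a uniform grid of $1+\lfloor\tau T\rfloor$ intervals, and set $f_{\mathsf H}(s)=\tau(z(s)-\mathsf D(p_{k-1}))$ on the $k$th one. A frozen $\mathsf H$ is treated as $\mathsf D=\mathsf I$. Nonexpansiveness gives
$$\langle f_{\mathsf H}-\mathsf H(x^*),z-x^*\rangle\ge\frac\tau2\big(\|z-x^*\|^2-\|p_{k-1}-x^*\|^2\big).$$
The intervals have length at most $1/\tau$. By Jensen's inequality and telescoping, the integral over $[0,T]$ is at least $-\frac12\|x-x^*\|^2$. This is (12) with no asymmetry term.

The proof of Proposition 2 now applies at every scale, with $O(1+m)$ calls. Use this routine at every stage of Algorithm 3, with $c_j=1$. Since $\alpha=m/2$, each stage has factor $1$, and $\bar c=O(\log(2+\ell))$. This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** Let $J\ge0$ be the least integer with $4^J\ge\tau R/\varepsilon$. For $j=0,\dots,J$, run Slide-RED from $x^0$ with fresh samples, accuracy $\varepsilon/8$ and the guess $\delta_j=4^{j-J}$. Evaluate $\widehat{\mathsf G}$ at its output with variance at most $\varepsilon^2/(64(J+1))$. Stop if this estimate has norm at most $\varepsilon/2$, or if $j=J$.

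The returned residual is at most $\varepsilon/2$, plus the largest test error, plus the residual of run $J$ if that run is reached. Since $\delta_J=1$ is valid, its $L^2$ norm is at most $\varepsilon/2+\varepsilon/8+\varepsilon/8\le\varepsilon$.

Run $j$ makes $O(2^{j+J})$ calls whether or not its guess is valid. Let $j^*$ be the first index with $\delta_j\ge\delta$. By Markov's inequality, each run with $j\ge j^*$ fails its test with probability at most $1/8$. The expected number of calls is therefore
$$O(2^{j^*+J})=O(2^J+\sqrt\delta\,4^J),$$
as claimed. The bound on samples follows by summing over the $J+1$ runs and tests. ∎

## 7. Proof of Theorem 2

We follow the polynomial method for linear equations [21], choosing a spectral set as in [15]:
$$\Omega_\delta=[0,2]\ \cup\ \{z\in\mathbb C:|z-\delta|\le\delta\}.$$
Every $z\in\Omega_\delta$ satisfies $|1-z|\le1$ and $|\operatorname{Im}z|\le\delta$. Put
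$$\beta_k(\delta)=\max\{k^{-2},\ \sqrt\delta/(9k)\}.$$

We use two classical facts about a polynomial $q$ of degree at most $k$ with $|q|\le1$ on $[0,2]$ [23, Ch. 4]. Markov's inequality gives $|q'(0)|\le k^2$. Bernstein's growth bound gives $|q(z)|\le e^{ku}$ whenever $|z|+|z-2|\le2\cosh u$ and $u\ge0$.

**Proposition 5.** *Every real polynomial $q$ of degree at most $k$ satisfies $\max_{\Omega_\delta}|q|\ge\beta_k(\delta)\,|q'(0)|$.*

*Proof.* Normalize so that $\max_{\Omega_\delta}|q|=1$. If $3k\sqrt\delta<1$, then $\beta_k(\delta)=k^{-2}$ and Markov's inequality suffices.

Otherwise put $r=\sqrt\delta/(3k)\le\delta$. On the circle $|z-\delta|=2\delta$ we have
$$|z|+|z-2|\le2+4\delta\le2\cosh(2\sqrt\delta),$$
so $|q|\le e^{2k\sqrt\delta}$ there. On the circle $|z-\delta|=\delta$ we have $|q|\le1$. Hadamard's three-circle theorem and the maximum principle give, for $|z-\delta|\le\delta+r$,
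$$\log|q(z)|\le2k\sqrt\delta\,\frac{\log(1+r/\delta)}{\log2}\le\frac{3kr}{\sqrt\delta}=1 .$$
This disc contains the disc $|z|\le r$. Cauchy's estimate then gives $|q'(0)|\le e/r\le9k/\sqrt\delta$. Together with Markov's inequality, this proves the claim. ∎

The next proposition passes from polynomials to arbitrary randomized algorithms. The reduction of adaptive queries to a block Krylov space is an idea of Chewi *et al.* [22]. We prove the nonsymmetric version that we need.

**Proposition 6.** *For every $N\ge0$ there is a distribution over maps $\mathsf Q(x)=M(x-x^*)$, with $\|x^*\|=R$ and $M$ a real normal matrix with spectrum in $\Omega_\delta$, such that every randomized algorithm making at most $N$ evaluations of $\mathsf Q$ has*
$$\mathbb E\|\mathsf Q(\hat x)\|^2\ge\tfrac12R^2\beta_{N+2}(\delta)^2.$$

*Proof.* Let $\mathcal Q$ be the set of real polynomials of degree at most $N+2$ with $q(0)=0$ and $q'(0)=1$. Write $\beta=\beta_{N+2}(\delta)$.

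The integral $\int|q|^2d\pi$ is convex in $q$ and linear in $\pi$, and the probability measures on $\Omega_\delta$ form a weakly compact convex set. The minimax theorem and Proposition 5 give a measure $\pi$ with $\int|q|^2d\pi\ge\beta^2$ for all $q\in\mathcal Q$. Only finitely many moments of $\pi$ matter. By Carathéodory's theorem, we may take $\pi$ to have finitely many atoms $z_i$, with weights $\pi_i$.

Let $T\in\mathbb R^{r\times r}$ be the direct sum of the multiplications by $z_i$ on $\mathbb C\cong\mathbb R^2$, and let $\xi=(R\sqrt{\pi_i})_i$. Then $\|\xi\|=R$ and
$$\|q(T)\xi\|\ge R\beta\qquad\text{for all }q\in\mathcal Q. \tag{15}$$

Take $d=2r(N+1)+2^{N+3}$ and $n=rd$, and identify $\mathbb R^n$ with $\mathbb R^{r\times d}$. Let $A$ be left multiplication by $T$, and let $b=T\xi e_1^{\mathsf T}$. For a uniformly random orthogonal map $U$ of $\mathbb R^n$, set
$$\mathsf Q(x)=U(AU^{\mathsf T}x-b).$$
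This map has the required form. Fix the algorithm's random seed, assume that it makes exactly $N$ queries, and regard its output as query $N+1$.

We reveal $U$ on growing subspaces $W_k$, starting with $W_0=\operatorname{span}(b)$. We maintain two properties:

- The revealed information determines the first $k$ answers.
- Given this information, $U$ is uniform among the orthogonal extensions of $U|_{W_k}$.

By the first property, query $k+1$ is determined. It lies in $UW_k+\mathbb Ru$ for a unit vector $u\perp UW_k$ that depends only on the revealed information. By the second property, $U^{\mathsf T}u$ is uniform on the unit sphere of $W_k^\perp$. Reveal this vector, set
$$V_{k+1}=W_k+\mathbb R\,U^{\mathsf T}u,\qquad W_{k+1}=V_{k+1}+AV_{k+1},$$
and then reveal $U|_{W_{k+1}}$. Both properties persist. The subspaces are proper because $\dim W_k\le3\cdot2^k<n$.

It follows that $U^{\mathsf T}\hat x\in V_{N+1}$. Moreover, the subspaces have the same law as if $V_{k+1}=W_k+\mathbb R\zeta_{k+1}$, with independent standard Gaussian matrices $\zeta_1,\dots,\zeta_{N+1}$. It suffices to bound $\mathbb E\min_{X\in V_{N+1}}\|AX-b\|^2$ in this Gaussian model.

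Let $\Pi$ project $\mathbb R^d$ onto the orthogonal complement of all rows of the $\zeta_k$. Every $X\in V_{N+1}$ is a linear combination of $b,Ab,\dots,A^Nb$ and of matrices $T^i\zeta_k$. Right multiplication by $\Pi$ removes the latter. Hence
$$(AX-b)\Pi=-q(T)\xi\,e_1^{\mathsf T}\Pi\qquad\text{for some }q\in\mathcal Q.$$
By (15), $\|AX-b\|^2\ge R^2\beta^2\|\Pi e_1\|^2$. Finally, rotational invariance gives $\mathbb E\|\Pi e_1\|^2\ge1-r(N+1)/d\ge1/2$. ∎

We now prove Theorem 2, taking $x^0=0$ throughout.

**Part (i).** Take $g_i=0$ and $\mathsf D=\mathsf I-\mathsf Q$, with $\mathsf Q$ from Proposition 6. Since $M$ is normal with spectrum in $\Omega_\delta$, the denoiser is nonexpansive and has asymmetry at most $\delta$. As $\mathsf G=\tau\mathsf Q$, we get
$$\sqrt2\,\varepsilon\ge\tau R\,\beta_{N_{\mathsf D}+2}(\delta).$$
Thus $\sqrt{\tau R/\varepsilon}\le2^{1/4}(N_{\mathsf D}+2)$ and $\sqrt\delta\,\tau R/\varepsilon\le9\sqrt2\,(N_{\mathsf D}+2)$. Adding these proves (i), because $2^{1/4}+9\sqrt2<14$.

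**Part (ii).** Take $\mathsf D=\mathsf I$. Proposition 6 with $\delta=0$ gives a symmetric $M$ with spectrum in $[0,2]$. Let all components be the convex quadratic with gradient $\frac L2\mathsf Q$. Then $2\sqrt2\,\varepsilon\ge LR/(N_g+2)^2$, which gives the first bound.

For the second bound, take $n=1$ and $I=1+\lfloor\nu^2/(4\varepsilon^2)\rfloor$. Choose an index $i^*$ and a sign $\sigma$ uniformly at random, and set
$$g_i(x)=\tfrac L2x^2-2\varepsilon I\sigma x\,\mathbf 1\{i=i^*\}.$$
The variance of one sample is $4\varepsilon^2(I-1)\le\nu^2$. The operator $\mathsf G(x)=Lx-2\varepsilon\sigma$ has its zero within distance $R$ of the origin. With probability at least $1-N_g/I$, the algorithm never queries $i^*$, and its output is then independent of $\sigma$. Hence $\varepsilon^2\ge4\varepsilon^2(1-N_g/I)$, which gives $N_g\ge3I/4\ge\nu^2/(6\varepsilon^2)$.

**Part (iii).** Apply Proposition 6 with $\delta'=\delta\tau/\bar\tau$, and set $\mathsf G=\bar\tau\mathsf Q$. We write $\mathsf G$ in the form (1), one orthogonal block of $M$ at a time.

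- On a block with eigenvalue $z\in[0,2]$, assign $Lz/2$ to the Hessian of $g$ and $\tau z$ to the Jacobian of $\tau(\mathsf I-\mathsf D)$.
- On any other block, assign all of $\bar\tau z$ to the Jacobian of $\tau(\mathsf I-\mathsf D)$. Here $\bar\tau z/\tau\in\Omega_\delta$.

Let both terms vanish at $x^*$, and take all $g_i$ equal to $g$. Assumptions 1–3 hold and $\widehat{\mathsf G}=\mathsf G$. The calculation of part (i), with $(\bar\tau,\delta')$ in place of $(\tau,\delta)$, proves (iii). ∎
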